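# Asymptotically Tight Bounds on the Failure Probability of Recode-and-Forward Relay Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A source sends $K$ packets to a destination with the help of $L$ recoding relays, using Random Linear Network Coding over $\mathbb F_q$ on independent erasure links. Tsimbalo and Sandell gave an upper bound on the decoding probability of this network that is exact for $L=1$. We show that for $L=2$ their bound can tend to one while the true probability tends to zero. We derive an upper bound that is never weaker than theirs, together with a lower bound. Both hold for all parameters and take polynomially many arithmetic operations to evaluate. If the source and each relay send $N$ packets, and the erasure probabilities of the relay links are bounded away from $0$ and $1$, the bounds determine the failure probability with relative error $O(L^3Ne^{-\nu N})$. The constant $\nu>0$ does not depend on $K$, $q$ or $L$. For rates bounded away from capacity from below, we extend the result to any fixed acyclic network with erasure probabilities in $(0,1)$.

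## I. Introduction

Random Linear Network Coding (RLNC) [1] lets a relay forward random combinations of the packets it holds, without decoding them. It achieves the capacity of packet erasure networks [2]. A system designer, however, works with a given message size, field and number of transmissions, and needs to know the probability that the destination fails to decode.

This probability has been studied for several relay topologies. Networks with one decoding relay were analysed in [3], [4]. Bounds for many relays, each sending one combination of uncoded source packets, were obtained in [5]. Relays that deliver the packets they collect without recoding were treated in [6].

The closest work is that of Tsimbalo and Sandell [7], in which the source encodes and each of $L$ relays sends several recoded packets. Their main result [7, Proposition 3.1] bounds the decoding probability from above by merging all relays into one. It is exact for $L=1$. For larger $L$, its accuracy was assessed by simulating networks of identical relays, and no lower bound or error estimate was given.

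For general topologies, the failure probability was bounded in [1], [8], [9], and tightness was studied for worst-case networks or growing fields. An error exponent for Poisson traffic and large fields was found in [2]. To our knowledge, no earlier result gives the failure probability of the network of [7] within a factor $1+o(1)$ for a fixed field and an arbitrary number of relays.

The contributions of this paper are the following:

- We prove upper and lower bounds on the decoding probability for all parameters (Proposition 3.1). The upper bound is never larger than that of [7]. Both take a number of arithmetic operations polynomial in the numbers of relays and transmissions (Proposition 3.2).
- We prove that, with an explicit ordering of the relays, the bounds give the *failure* probability with exponentially small *relative* error (Proposition 3.3). This requires the relay-link erasure probabilities to be bounded away from $0$ and $1$, and each relay to send at least a fixed fraction of the number of packets sent by the source. The estimate is uniform in the message and field sizes, and the number of relays may grow subexponentially.
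- For a fixed acyclic network with erasure probabilities in $(0,1)$, at rates bounded away from capacity from below, we show that the failure probability is a sum of point-to-point terms, up to an exponentially small relative error (Proposition 3.4).
- We exhibit two-relay networks for which the error of the bound of [7] tends to one.

Several ingredients come from earlier work. Classifying decoding errors by cuts goes back to [10] and was used for erasure networks in [11]. Lemma 3.1 extends a monotonicity result of Salmond *et al.* [12]. The column-by-column count in Lemma 3.2 is the standard one for matrices supported on Ferrers boards [13]. The accuracy proof uses classical exponential tilting.

Section II gives the model and background. Section III contains the analysis, Section IV gives numerical examples, and Section V concludes.

## II. System Model and Problem Formulation

We use the Recode-and-Forward model of [7]. The source S broadcasts $N_{\mathrm S}\ge K\ge1$ packets whose coding vectors are independent and uniform on $\mathbb F_q^K$. The packet erasure probability (PEP) is $\epsilon_0$ towards the destination D, and $\epsilon_j$ towards relay $j\in[L]=\{1,\dots,L\}$.

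Each relay then sends $N_{\mathrm R}\ge1$ packets, whose coding vectors are independent and uniform on the span of those it received. The PEP from relay $j$ to D is $\delta_j$, and $m'_j$ of its packets arrive. All erasures are independent of each other and of the coefficients. The total number of transmissions is $n=N_{\mathrm S}+LN_{\mathrm R}$.

Decoding succeeds if the matrix $\mathbf C_{\mathrm D}$ of coding vectors collected by D has rank $K$. We write $P$ for the probability of this event and $F=1-P$ for the *failure probability*. The pattern of all erasures is denoted by $\omega$, and $F(\omega)$ is the failure probability given $\omega$.

### A. Theoretical Background

Let $\mathcal B(m,N,\epsilon)=\binom Nm(1-\epsilon)^m\epsilon^{N-m}$. A uniform $m\times k$ matrix has rank $k$, or rank $r$, with respective probabilities

$$\mathbb P(m,k)=\prod_{i=0}^{k-1}(1-q^{i-m}),\qquad \mathbb P_r(m,k)=q^{-m(k-r)}{k\brack r}_q\mathbb P(m,r),$$

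where ${k\brack r}_q$ is the Gaussian binomial coefficient. We set $\mathbb P(m,k)=0$ whenever $m<k$.

The function $f(c)=1-\mathbb P(c,K)$ is non-increasing and equals $1$ for $c<K$. The product formula gives

$$q^{K-1-c}\le f(c)\le 2q^{K-1-c},\qquad c\ge K-1. \tag{1}$$

Let $m_{\mathrm D}$ be the number of source transmissions received by D, and $\tilde m$ the number received by at least one node. The bound of [7] is $P\le P_{\mathrm{TS}}$. Here $P_{\mathrm{TS}}$ is the probability, averaged over $\omega$, that two uniform matrices with $m_{\mathrm D}+\sum_jm'_j$ and $\tilde m$ rows, of which $m_{\mathrm D}$ are shared, both have rank $K$.

We use two facts about a sum $c$ of independent Bernoulli variables with mean $\mu$. If $\mu$ is an integer, then it is a most likely value of $c$ [14]. For $t>0$, the Chernoff bound gives

$$\Pr[c\ge\mu+t]\le\exp\!\left(-\frac{t^2}{2(\mu+t)}\right). \tag{2}$$

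The Bhattacharyya coefficient $\rho(Q,Q')=\sum_\omega\sqrt{Q(\omega)Q'(\omega)}$ is multiplicative over independent coordinates. If the total variation distance between $Q$ and $Q'$ is at least $\tau$, then

$$\rho(Q,Q')\le\sqrt{1-\tau^2}\le e^{-\tau^2/2}. \tag{3}$$

Finally, sorting non-negative numbers $a_i$ shows that

$$\max_i a_i\ge\sum_i a_i-\sum_{i<j}\min(a_i,a_j). \tag{4}$$

## III. Theoretical Analysis of Decoding Probability

A *cut* is a set $J\subseteq[L]$ of relays, thought of as lying on the side of D. Let $\mathbf S_J$ have one row for each source transmission received by D or by a relay in $J$, namely its coding vector. Let $\mathbf H_j$ be auxiliary independent uniform $m'_j\times K$ matrices.

Form $\mathbf M_J$ by stacking $\mathbf S_J$ and all $\mathbf H_j$ with $j\notin J$. Its number of rows, $c_J$, is the number of packets crossing the cut. Given $\omega$, the matrix $\mathbf M_J$ is uniform, so

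$$F_J:=\Pr[\operatorname{rank}\mathbf M_J<K]=\mathbb E f(c_J).$$

Let $J_i=\{1,\dots,i\}$, and consider the chain of cuts $\mathcal C=\{J_0,\dots,J_L\}$. Define

$$P_{\mathcal C}=\Pr[\operatorname{rank}\mathbf M_J=K\text{ for all }J\in\mathcal C],$$

and let $P_{\mathcal C}(\omega)$ be the same probability given $\omega$. Since $P_{\mathrm{TS}}$ imposes the rank condition only on $J_0=\emptyset$ and $J_L=[L]$, we have $P_{\mathcal C}\le P_{\mathrm{TS}}$.

**Example 3.1.** For $L=2$, the four matrices are

$$\mathbf M_\emptyset=\begin{bmatrix}\mathbf S_\emptyset\\ \mathbf H_1\\ \mathbf H_2\end{bmatrix},\quad \mathbf M_{\{1\}}=\begin{bmatrix}\mathbf S_{\{1\}}\\ \mathbf H_2\end{bmatrix},\quad \mathbf M_{\{2\}}=\begin{bmatrix}\mathbf S_{\{2\}}\\ \mathbf H_1\end{bmatrix},\quad \mathbf M_{\{1,2\}}=\mathbf S_{\{1,2\}}.$$

The bound of [7] tests the first and the last. The chain also tests the second. The third will enter as a correction.

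We regard coding vectors as linear functionals, and first establish a comparison principle.

**Lemma 3.1.** Let $Y,X_1,\dots,X_m$ be subspaces of a finite-dimensional $\mathbb F_q$-space $Z$, with $Y\cap X_t=0$ for all $t$. Let $g_1,\dots,g_m$ be independent, with $g_t$ uniform among the functionals on $Z$ that vanish on $X_t$. The probability that their common kernel equals $Y$ does not decrease if each $X_t$ is replaced by one of its subspaces.

*Proof:* Since $Y\cap X_t=0$, the restriction of $g_t$ to $Y$ is uniform. Thus all $g_t$ vanish on $Y$ with probability $q^{-m\dim Y}$, both before and after the replacement.

Condition on this event, and let $U$ be the space of functionals vanishing on $Y$. The $g_t$ remain independent, and $g_t$ is uniform on the subspace $U_t\subseteq U$ of functionals vanishing on $X_t+Y$. Their common kernel is $Y$ exactly when they span $U$. Shrinking $X_t$ enlarges $U_t$.

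Fix all functionals except $g_t$. Unless they span a hyperplane of $U$, the outcome does not depend on $g_t$. If they do, then $g_t$ completes a spanning set with probability $0$ when $U_t$ lies in the hyperplane, and $1-1/q$ otherwise. This probability is monotone in $U_t$. Making the replacements one at a time proves the lemma. ∎

Now fix $\omega$ and the source coefficients, and put $Z_J=\ker\mathbf S_J$. Then $Z_{J\cup J'}=Z_J\cap Z_{J'}$. Decoding succeeds exactly when the functionals delivered by the relays have zero common kernel on $Z_\emptyset$.

A functional that is uniform subject to vanishing on $X$, when restricted to a subspace $Z'$, is uniform subject to vanishing on $X\cap Z'$. We compare three models. In each, the functionals on $Z_\emptyset$ are independent, and the $m'_j$ functionals of relay $j$ are uniform subject to vanishing on the following subspace:

- $Z_{\{j\}}$ in the *actual* network;
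- $Z_{J_j}$ in the *nested* model, where relay $j$ also knows the packets of relays $1,\dots,j-1$;
- $0$ in the *ideal* model, where the functionals are the rows of $\mathbf H_j$.

**Lemma 3.2.** Let $d_i=\dim Z_{J_i}$, $d_{L+1}=0$ and $s_i=\sum_{j>i}m'_j$. Given $\omega$ and the source coefficients, the decoding probability of the nested model is

$$\prod_{i=0}^{L}\mathbb P(s_i-d_{i+1},\,d_i-d_{i+1}). \tag{5}$$

This is also the conditional probability that all $\mathbf M_J$, $J\in\mathcal C$, have rank $K$.

*Proof:* Put $Z_{J_{L+1}}=0$ and choose a basis adapted to $Z_{J_L}\subseteq\dots\subseteq Z_{J_0}$. In either the nested or the ideal model, let $A_i$ be the event that the functionals of relays $j>i$ have zero common kernel on $Z_{J_i}$. It depends only on their values on $Z_{J_i}$.

In the ideal model, $A_i$ says that $\mathbf M_{J_i}$ has rank $K$. In the nested model, the functionals of relays $j\le i$ vanish on $Z_{J_i}$, so decoding is equivalent to $A_0\cap\dots\cap A_L$.

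Reveal the values on the basis in the order $i=L,\dots,0$. Given $A_{i+1},\dots,A_L$, the relays $j>i$ map the basis of $Z_{J_{i+1}}$ to $d_{i+1}$ linearly independent vectors of $\mathbb F_q^{s_i}$. In both models, they map the next $d_i-d_{i+1}$ basis vectors to fresh independent uniform vectors of $\mathbb F_q^{s_i}$. The conditional probability of $A_i$ is therefore the $i$-th factor of (5). ∎

The next lemma shows that the loss relative to the nested model can be charged to the cuts outside the chain, with no multiplicative constant.

**Lemma 3.3.** For every $\omega$,

$$\max\Big\{1-P_{\mathcal C}(\omega),\ \max_J f(c_J)\Big\}\le F(\omega)\le 1-P_{\mathcal C}(\omega)+\sum_{J\notin\mathcal C}f(c_J). \tag{6}$$

*Proof:* Since $Z_{J_j}\subseteq Z_{\{j\}}$, Lemma 3.1 with $Y=0$ and Lemma 3.2 give $F(\omega)\ge1-P_{\mathcal C}(\omega)$. In particular, $F(\omega)\ge f(c_J)$ for $J\in\mathcal C$. Any cut belongs to the chain after relabelling the relays, so the left inequality follows.

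For the right inequality, fix the source coefficients and put $Y_J=Z_J\cap\ker\mathbf C_{\mathrm D}$. Call a subspace $Y\subseteq Z_J$ *$J$-free* if $Y\neq0$ and $Y\cap Z_{J\cup\{j\}}=0$ for every $j\notin J$. Let $E_J$ be the event that $Y_J$ is $J$-free.

If decoding fails, then $Y_\emptyset\neq0$. For a maximal $J$ with $Y_J\ne0$, the event $E_J$ occurs. The conditional failure probability is thus at most $\sum_J\Pr[E_J]$.

The space $Y_J$ is the common kernel on $Z_J$ of the functionals of relays $j\notin J$. On $Z_J$, these are uniform subject to vanishing on $Z_{J\cup\{j\}}$. Hence Lemma 3.1 applies to $\Pr[Y_J=Y]$ for each $J$-free $Y$.

If $J\notin\mathcal C$, replace each $Z_{J\cup\{j\}}$ by $0$ and sum over the $J$-free $Y$. This gives
$$\Pr[E_J]\le\Pr[\ker\mathbf M_J\ne0].$$

If $J=J_i$, replace $Z_{J_i\cup\{j\}}$ by its subspace $Z_{J_j}$ for each $j>i$, and sum again. Writing $Y'$ for the kernel at D in the nested model, we obtain
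$$\Pr[E_{J_i}]\le\Pr[\,Y'\cap Z_{J_i}\ne0,\ Y'\cap Z_{J_{i+1}}=0\,].$$
The events on the right are disjoint for $i=0,\dots,L$, and each implies failure in the nested model. Summing, applying Lemma 3.2 and averaging over the source coefficients completes the proof. ∎

To state the bounds, define

$$T=1-P_{\mathcal C}+\sum_{J\notin\mathcal C}F_J,\qquad \Delta=\sum_{\{J,J'\}}\mathbb E\min\{f(c_J),f(c_{J'})\}.$$

The last sum is over unordered pairs of distinct cuts that are not both in $\mathcal C$. Put

$$F^-=\max\{1-P_{\mathcal C},\,T-\Delta\},\qquad F^+=\min\{1,T\}.$$

**Proposition 3.1.** For all parameters and any ordering of the relays,

$$1-F^+\ \le\ P\ \le\ 1-F^-\ \le\ P_{\mathrm{TS}}. \tag{7}$$

*Proof:* Averaging (6) gives $1-P_{\mathcal C}\le F\le T$.

Next, apply (4) to the numbers $1-P_{\mathcal C}(\omega)$ and $f(c_J)$, $J\notin\mathcal C$. Their maximum is at most $F(\omega)$. The union bound gives $1-P_{\mathcal C}(\omega)\le\sum_{J'\in\mathcal C}f(c_{J'})$, and therefore
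$$\min\{1-P_{\mathcal C}(\omega),f(c_J)\}\le\sum_{J'\in\mathcal C}\min\{f(c_{J'}),f(c_J)\}.$$
Averaging yields $F\ge T-\Delta$. Finally, $1-F^-\le P_{\mathcal C}\le P_{\mathrm{TS}}$. ∎

For $L=1$, both cuts are in the chain and all four quantities in (7) coincide. We have not used [7, Lemma 3.1], which compares two rank distributions pointwise and so can hold for every rank only when they are equal. Proposition 3.1 confirms that the bound deduced from it is nevertheless valid.

### A. Evaluation of the Bounds

Although there are $2^L$ cuts, they need not be enumerated.

**Proposition 3.2.** The numbers $F^-$ and $F^+$ can be computed exactly with a number of arithmetic operations polynomial in $N_{\mathrm S}$, $N_{\mathrm R}$ and $L$.

*Proof:* By Lemma 3.2, $P_{\mathcal C}$ is the mean of (5). Suppose that $\mathbf S_{J_{i-1}}$ has $u$ rows and a kernel of dimension $d$. Relay $i$ adds $v$ new rows with probability $\mathcal B(v,N_{\mathrm S}-u,\epsilon_i)$. These lower the kernel dimension by $r$ with probability $\mathbb P_r(v,d)$.

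Let $s$ record the value of $s_i$. Starting from $V_L(u,d,s)=\mathbf 1[d=s=0]$, compute

$$V_{i-1}(u,d,s)=\sum_{v,r,m}\mathcal B(v,N_{\mathrm S}-u,\epsilon_i)\,\mathbb P_r(v,d)\,\mathcal B(m,N_{\mathrm R},\delta_i)\,\mathbb P(s-d+r,r)\,V_i(u+v,d-r,s-m).$$

Then
$$P_{\mathcal C}=\sum_{u,d,s}\mathcal B(u,N_{\mathrm S},\epsilon_0)\,\mathbb P_{K-d}(u,K)\,V_0(u,d,s).$$
All indices lie between $0$ and $n$, and terms outside their natural ranges are zero.

For the other quantities, put $e_J=\epsilon_0\prod_{j\in J}\epsilon_j$ and $\psi_j(x)=(\delta_j+(1-\delta_j)x)^{N_{\mathrm R}}$. By independence, the polynomial $\Psi_{J,J'}=\mathbb E[x^{c_J}y^{c_{J'}}]$ equals

$$\big[xy+(1-x)y\,e_J+x(1-y)e_{J'}+(1-x)(1-y)e_{J\cup J'}\big]^{N_{\mathrm S}}\prod_{j}\psi_j\big(x^{\mathbf 1[j\notin J]}y^{\mathbf 1[j\notin J']}\big).$$

After a multinomial expansion, the sum $\Psi=\sum_{J,J'}\Psi_{J,J'}$ factorises over the relays:

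$$\begin{aligned}\Psi(x,y)=\sum_{h+u+v+w=N_{\mathrm S}}&\frac{N_{\mathrm S}!}{h!\,u!\,v!\,w!}\,x^{h+v}y^{h+u}(1-x)^{u+w}(1-y)^{v+w}\epsilon_0^{u+v+w}\\ &\cdot\prod_j\big[\psi_j(xy)+\epsilon_j^{u+w}\psi_j(y)+\epsilon_j^{v+w}\psi_j(x)+\epsilon_j^{u+v+w}\big].\end{aligned}$$

These polynomials have degree at most $n$ in each variable, so their coefficients take polynomially many operations to find.

Replacing $x^a$ by $f(a)$ in $2^{-L}\Psi(x,1)-\sum_{J\in\mathcal C}\Psi_{J,J}(x,1)$ gives $\sum_{J\notin\mathcal C}F_J$. Replacing $x^ay^b$ by $f(\max(a,b))$ in $\Psi-\sum_{J,J'\in\mathcal C}\Psi_{J,J'}$ gives $2\Delta+\sum_{J\notin\mathcal C}F_J$. ∎

### B. Accuracy of the Bounds

In this subsection, $0<\epsilon_j,\delta_j<1$ for $j\in[L]$, while $\epsilon_0\in[0,1]$ is arbitrary. Put $\ell_j=\ln(1/\epsilon_j)$ and $\lambda_j=(1-\delta_j)/\ell_j$, and number the relays so that

$$\lambda_1\ge\lambda_2\ge\dots\ge\lambda_L. \tag{8}$$

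This order depends only on the PEPs. Define the following constants, all in $(0,1)$:

$$\kappa=\min_j\delta_j(1-\delta_j),\qquad \gamma=\min_j(1-\delta_j)\Big(1-\frac{1-\epsilon_j}{\ell_j}\Big),\qquad \eta=\frac\gamma3\min\Big\{1,\frac{N_{\mathrm R}}{N_{\mathrm S}}\Big\}.$$

Let $\mu_J=\mathbb E c_J=N_{\mathrm S}(1-e_J)+N_{\mathrm R}\sum_{j\notin J}(1-\delta_j)$ and $\mu^*=\min_J\mu_J$. The order (8) places all the bottlenecks in the chain.

**Lemma 3.4.** If $J\notin\mathcal C$, then $\mu_J\ge\mu^*+\gamma N_{\mathrm R}$.

*Proof:* There are $i<j$ with $i\notin J$ and $j\in J$. Put $\theta=N_{\mathrm S}e_J$. If $\theta\le N_{\mathrm R}\lambda_i$, then
$$\mu_J-\mu_{J\cup\{i\}}=N_{\mathrm R}(1-\delta_i)-\theta(1-\epsilon_i)\ge\gamma N_{\mathrm R}.$$
Otherwise $\theta>N_{\mathrm R}\lambda_j$ by (8). Using $\sinh\ell_j\ge\ell_j$, we get
$$\mu_J-\mu_{J\setminus\{j\}}\ge N_{\mathrm R}\lambda_j(e^{\ell_j}-1-\ell_j)\ge N_{\mathrm R}\lambda_j(\ell_j-1+e^{-\ell_j})\ge\gamma N_{\mathrm R}.\qquad∎$$

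It remains to show that different cuts rarely fail on the same erasure patterns. To do so, we dominate the patterns responsible for each cut by a product distribution.

**Lemma 3.5.** For each cut $J$ there is $z_J\in[1/q,1]$ with the following properties. Either $z_J\le1/2$ or $z_J\mu_J\le K$. Moreover, the distribution $Q_J(\omega)=\Pr[\omega]\,z_J^{c_J}/\mathbb E z_J^{c_J}$ satisfies

$$\Pr[\omega]\,f(c_J)\le2(n+1)F_J\,Q_J(\omega)\quad\text{for all }\omega. \tag{9}$$

*Proof:* See Appendix A. ∎

Since $\min(a,b)\le\sqrt{ab}$, inequality (9) implies

$$\mathbb E\min\{f(c_J),f(c_{J'})\}\le2(n+1)\sqrt{F_JF_{J'}}\;\rho(Q_J,Q_{J'}). \tag{10}$$

We can now prove the main result.

**Proposition 3.3.** Let $0<\epsilon_j,\delta_j<1$ for $j\in[L]$, and order the relays by (8). For all $q$, $L$, $\epsilon_0$, $N_{\mathrm R}$ and $K\le N_{\mathrm S}$,

$$(1-\xi)F^+\le F^-\le F\le F^+,\qquad \xi=10L^2(n+1)\exp\!\Big(-\frac{\kappa^2\eta^2N_{\mathrm R}}8\Big). \tag{11}$$

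*Proof:* Only the first inequality remains to be shown, and we may assume $\xi<1$. Put $\beta=\exp(-\kappa^2\eta^2N_{\mathrm R}/8)$ and $t=\gamma N_{\mathrm R}/2$. The definition of $\eta$ gives $\eta\le t/(N_{\mathrm S}+t)$ and $\eta\le\gamma/3<1/2$.

*Case 1: $K\ge\mu^*+t$.* By Lemma 3.4, some $J\in\mathcal C$ has $\mu_J=\mu^*$. Since $\mu^*\le N_{\mathrm S}$, inequality (2) gives
$$P_{\mathcal C}\le\Pr[c_J\ge\mu^*+t]\le e^{-t\eta/2}\le\beta.$$
Thus $F^-\ge1-\beta\ge(1-\xi)F^+$.

*Case 2: $K<\mu^*+t$.* For $J\notin\mathcal C$, Lemma 3.4 gives $\mu_J>K+t$. Lemma 3.5 then gives
$$z_J\le\max\Big\{\frac12,\frac{N_{\mathrm S}}{N_{\mathrm S}+t}\Big\}\le1-\eta.$$

Under $Q_J$, the $n$ transmissions remain independent. A packet of relay $j$ is erased with probability $\delta_j/(\delta_j+(1-\delta_j)w)$, where the *weight* $w$ is $1$ if $j\in J$ and $z_J$ otherwise.

Suppose that the weights of relay $j$ under $Q_J$ and $Q_{J'}$ differ by at least $\eta/2$. Then its two erasure probabilities differ by at least $\kappa\eta/2$. By (3), its $N_{\mathrm R}$ packets contribute a factor of at most $\beta$ to $\rho(Q_J,Q_{J'})$.

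Fix any cut $J'$, and let $J\notin\mathcal C$ with $J\ne J'$.

- If $z_{J'}\le1-\eta/2$, every relay in the symmetric difference $J\triangle J'$ has such weights. Hence $\rho(Q_J,Q_{J'})\le\beta^{|J\triangle J'|}$.
- If $z_{J'}>1-\eta/2$, every relay outside $J$ has such weights. Hence $\rho(Q_J,Q_{J'})\le\beta^{L-|J|}$. Here $J\neq[L]$, because $[L]\in\mathcal C$.

In either situation, the exponents are the sizes of distinct non-empty subsets of $[L]$ as $J$ varies. Therefore

$$\sum_{J\notin\mathcal C,\,J\ne J'}\rho(Q_J,Q_{J'})\le(1+\beta)^L-1\le2L\beta, \tag{12}$$

where the last step uses $L\beta<1$.

We now sum (10) over the pairs defining $\Delta$. When both cuts are outside $\mathcal C$, use $2\sqrt{F_JF_{J'}}\le F_J+F_{J'}$. By (12), these pairs contribute at most $2L\beta(n+1)T$.

When $J'\in\mathcal C$, use $F_J\le T$ and $F_{J'}\le1-P_{\mathcal C}\le T$. By (12), these pairs contribute at most $4L(L+1)\beta(n+1)T$. Altogether,
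$$\Delta\le2L(2L+3)(n+1)\beta T\le\xi T,$$
and so $F^-\ge(1-\xi)T\ge(1-\xi)F^+$. ∎

Suppose that all relay-link PEPs lie in $[\alpha,1-\alpha]$ and $N_{\mathrm R}\ge\alpha N_{\mathrm S}$, for some $\alpha>0$. Then $\xi=O(L^3N_{\mathrm R}e^{-\nu N_{\mathrm R}})$, where $\nu>0$ and the implied constant depend only on $\alpha$. The same estimate thus covers rates near capacity and rates at which $F$ is itself exponentially small.

### C. Multihop Networks

Consider now a finite acyclic directed network in which D is reachable from S and has no outgoing links. In topological order, each node other than D broadcasts $N$ independent uniform combinations of the packets it holds. The links erase packets independently, with PEPs in $(0,1)$.

A *cut* is now a set $J$ of nodes, containing D but not S, such that every node outside $J$ is reachable from S by a path avoiding $J$. Let $c_J$ count the packets sent from outside $J$ and received by at least one node of $J$. As before, $F_J=\mathbb E f(c_J)$.

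**Proposition 3.4.** In any such network,
$$\max_JF_J\le F\le\sum_JF_J.$$
Furthermore, for each network and each $\zeta\in(0,1/2]$ there are $C,\nu>0$ such that
$$F\ge(1-Ce^{-\nu N})\sum_JF_J$$
for all $q$, all $N$ and all $K\le(1-\zeta)\min_J\mathbb Ec_J$.

*Proof:* See Appendix B. ∎

## IV. Numerical Results

The figures in this section are analytical estimates, and no simulation is involved. We take $L=2$ and $N_{\mathrm S}=N_{\mathrm R}=N$. By (1), for every $q$,

$$F_J\le2^K\,\mathbb E2^{-c_J}. \tag{13}$$

The only cut outside the chain is $\{2\}$, so $F^+-F^-\le F_{\{2\}}$.

First, place one relay near the destination and the other near the source. Let $\epsilon_1=\delta_2=0.9$, $\epsilon_2=\delta_1=0.1$, $\epsilon_0=1$ and $N=2K$. By (13),
$$P_{\mathrm{TS}}\ge1-F_\emptyset-F_{\{1,2\}}\ge1-0.547^K-0.595^K.$$
However, $c_{\{1\}}$ is binomial with $4K$ trials and success probability $0.1$. Therefore
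$$P\le1-F^-\le\Pr[c_{\{1\}}\ge K]\le3^{-K}\,1.2^{4K}\le0.692^K.$$
It follows that $P_{\mathrm{TS}}-P\to1$ over every field. In contrast, (13) gives $F^+-F^-\le0.184^K$.

Already at $K=20$, the bound of [7] exceeds $0.9999$, whereas the decoding probability is below $7\cdot10^{-4}$. The two new bounds differ by less than $2\cdot10^{-15}$.

Next, consider the identical relays simulated in [7], with $\epsilon_j=\delta_j=\epsilon$, $\epsilon_0=\epsilon+0.2$ and $K=20$. The union bound and (7) give $P_{\mathrm{TS}}-P\le F_{\{1\}}+F_{\{2\}}=2F_{\{2\}}$. For $\epsilon=0.1$ and $N\ge20$, inequality (13) yields $F_{\{2\}}<1.2\cdot10^{-5}$. For $\epsilon=0.5$ and $N=30$, it yields $F_{\{2\}}<1.5\cdot10^{-3}$. This accounts for the agreement observed in [7] at these parameters.

## V. Conclusions and Future Work

We have enclosed the decoding probability of the Recode-and-Forward network between two efficiently computable bounds, the upper of which refines that of [7]. When the relay-link PEPs are bounded away from $0$ and $1$ and $N_{\mathrm R}/N_{\mathrm S}$ is bounded below, they give the failure probability with exponentially small relative error. This holds uniformly in the message and field sizes, for subexponentially many relays.

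The constants in (11) are not optimised, so at short lengths one should compute the gap $F^+-F^-$ directly. The relative guarantee concerns $F$. When $P$ is itself very small, our guarantee for $P$ is additive. Relative accuracy in that regime, and the treatment of general multihop networks at capacity, are left for future work.

## Appendix A: Proof of Lemma 3.5

Write $c=c_J$. It is a sum of at most $n$ independent Bernoulli variables, and $K\le n$. Let $z=z_J$ minimise $G(z)=\mathbb E z^{c-K+1}$ on $[1/q,1]$.

Under $Q=Q_J$, the Bernoulli variables remain independent, and a success probability $p$ becomes $pz/(1-p+pz)\ge pz$. Thus $m=\mathbb E_Qc$ satisfies $m\ge z\mu_J$. Also,
$$zG'(z)/G(z)=m-K+1.$$
If $z>1/q$, minimality gives $m\le K-1$, and hence $z\mu_J\le K$. Otherwise $z=1/q\le1/2$. This proves the first claim.

Next, $F_J=G(z)\,\mathbb E_Q[f(c)z^{K-1-c}]$. We show that $f(c)z^{K-1-c}\ge1$ on an event of $Q$-probability at least $1/(n+1)$.

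- If $1/q<z<1$, then $m=K-1$. By [14], this is a most likely value of $c$, so the event $c=K-1$ suffices.
- If $z=1$, then $m\le K-1$. Markov's inequality gives $Q[c\le K-1]\ge1/K$, and $f(c)=1$ on this event.
- If $z=1/q$, then $m\ge K-1$. Markov's inequality for $n-c$ gives $Q[c\ge K-1]\ge1/(n-K+2)$. On this event, the lower bound in (1) applies.

Consequently, $G(z)\le(n+1)F_J$. By (1) and $1/q\le z\le1$, we also have $f(c)\le2z^{c-K+1}$ for every $c\ge0$. Hence
$$\Pr[\omega]f(c)\le2G(z)Q(\omega)\le2(n+1)F_JQ(\omega).\qquad∎$$

## Appendix B: Proof of Proposition 3.4

Fix $\omega$. Let $W_v$ be the span of the coding vectors held by node $v$, with $W_{\mathrm S}=\mathbb F_q^K$. By induction along the topological order, the packets crossing a cut $J$ span $W_J=\sum_{v\in J}W_v$.

For a fixed subspace $Y$ of dimension $k\ge0$, we claim that

$$\Pr\big[W_J=Y^\perp,\ Y\cap W_v^\perp=0\text{ for all }v\notin J\big]\le q^{-kc_J}\,\mathbb P(c_J,K-k). \tag{14}$$

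Reveal the packets in order of transmission. Suppose that $s$ crossing packets remain, and that the earlier ones span a subspace of codimension $d$ in $Y^\perp$. We show by induction on $s$ that the event in (14) has conditional probability at most $q^{-ks}\mathbb P(s,d)$. The case $s=0$ is immediate.

Condition on everything sent before the next crossing packet, and let $v$ be its sender. We may assume $Y\cap W_v^\perp=0$, since otherwise the event is impossible. The packet then lies in $Y^\perp$ with probability $q^{-k}$, which settles the case $d=0$.

For $d\ge1$, given that the packet lies in $Y^\perp$, its class in the $d$-dimensional quotient is uniform on a subspace. The class is therefore zero with some probability $p\ge q^{-d}$. As $\mathbb P(s-1,d)\le\mathbb P(s-1,d-1)$, the quantity
$$p\,\mathbb P(s-1,d)+(1-p)\,\mathbb P(s-1,d-1)$$
is at most its value at $p=q^{-d}$, which is $\mathbb P(s,d)$. This proves (14).

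Decoding requires $W_J=\mathbb F_q^K$, so (14) with $Y=0$ gives $F(\omega)\ge f(c_J)$.

Conversely, suppose that decoding fails. Take a maximal node set $J\ni\mathrm D$ with $W_J\ne\mathbb F_q^K$, and let $Y=W_J^\perp$. Then $\mathrm S\notin J$, and $Y\cap W_v^\perp=0$ for every $v\notin J$. In particular, every $v\notin J$ other than S has an in-neighbour outside $J$. By acyclicity, $J$ is a cut.

The right side of (14) is the probability that a uniform $c_J\times K$ matrix has kernel $Y$. Its sum over $Y\neq0$ is $f(c_J)$. Thus
$$\max_Jf(c_J)\le F(\omega)\le\sum_Jf(c_J),$$
and averaging proves the first assertion.

For the second, let $n$ be the total number of transmissions. The proof of Lemma 3.5 applies unchanged, and gives (10) with $z_J\le1-\zeta$ for all cuts.

The complement of a cut is exactly the set of nodes reachable from S without using a link that enters the cut. Hence, for two distinct cuts, some link $v\to w$ enters one of them, say $J$, but not the other, $J'$.

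Let $a,b>0$ be the probabilities that a packet of $v$ is received by no node and by $w$ alone, respectively. Under $Q_J$ these become $(a_1,b_1)=(a,z_Jb)/h$, and under $Q_{J'}$ they become $(a_2,b_2)=(a,b)/h'$. The normalising constants satisfy $h,h'\le1$. If $\tau$ is the total variation distance between the two laws of this transmission, then
$$\zeta ab\le a_1b_2-a_2b_1=(a_1-a_2)b_2+(b_2-b_1)a_2\le\tau.$$

By (3), $\rho(Q_J,Q_{J'})\le\exp(-N\zeta^2a^2b^2/2)$. There are finitely many links, so this is at most $e^{-2\nu N}$ for some $\nu>0$ depending only on the network and $\zeta$.

If there are $M$ cuts, then (4) and (10) give
$$F\ge\mathbb E\max_Jf(c_J)\ge\big(1-M(n+1)e^{-2\nu N}\big)\sum_JF_J.$$
Since $n$ is a fixed multiple of $N$, the assertion follows. ∎
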